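# Approximating recoverable robust spanning tree problems with a bounded number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** Kasperski, Kurpisz and Zieliński proved that the $k$-distance recoverable robust spanning tree problem is weakly NP-hard for two scenarios and, unless P=NP, not at all approximable when the number of scenarios is unbounded. We show that $1+1/\mathrm e$ is the approximation threshold of the bounded case. For every fixed number of scenarios and every fixed $\varepsilon>0$, the problem has a deterministic $(1+1/\mathrm e+\varepsilon)$-approximation algorithm, which respects the recovery parameter $k$ exactly and works for all matroids. For every $\varepsilon>0$, the ratio $1+1/\mathrm e-\varepsilon$ is NP-hard to achieve for some fixed number of scenarios. Two scenarios already make the problem strongly NP-hard. In these results $k$ is a part of the input. For the rent model on matroids, with a fixed number of scenarios and fixed factors $\alpha,\beta$, we obtain the ratio $1+(\alpha+\beta)/\mathrm e+\varepsilon$.

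## 1 Introduction

Let $E$ be a finite set and let $\Phi\subseteq 2^E$ be a family of *feasible solutions*. A problem $\mathscr P$ asks for a cheapest member of $\Phi$. In MINIMUM MATROID BASE, $\Phi$ is the family of bases of a matroid given by an independence oracle. Its special case MINIMUM SPANNING TREE arises when $\Phi$ consists of the spanning trees of a connected graph, in which we allow parallel edges. Uncertain costs are described by a list of *scenarios* $\mathscr S_D=\{S_1,\dots,S_K\}$. Scenario $S$ gives each $e\in E$ a nonnegative rational cost $c^S_e$, and $C^S(Z)=\sum_{e\in Z}c^S_e$. We speak of the *bounded case* if $K$ is a constant, and of the *unbounded case* otherwise.

We study two *Recoverable Robust* (RR) models, introduced by Büsing [3] for shortest paths and extended to general $\mathscr P$ by Kasperski, Kurpisz and Zieliński [12]. The first has a *rental factor* $\alpha\in(0,1)$ and an *inflation factor* $\beta\ge0$, which we take to be fixed rational numbers:

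$$\text{RENT-RR }\mathscr P:\quad OPT_{Rent}=\min_{X\in\Phi}C_{Rent}(X),\qquad C_{Rent}(X)=\max_{S\in\mathscr S_D}\{\alpha C^S(X)+C_I^S(X)\}.\tag{1}$$

Here $C^S_I(X)=\min_{Y\in\Phi}\{(1-\alpha)C^S(Y\cap X)+(1+\beta)C^S(Y\setminus X)\}$ is the *implementation cost*. In the second model, the input also contains nonnegative *first stage costs* $c^1_e$, with $C^1(X)=\sum_{e\in X}c^1_e$, and a *recovery parameter* $k$:

$$k\text{-DIST-RR }\mathscr P:\quad OPT_{Dist}=\min_{X\in\Phi}C_{Dist}(X),\qquad C_{Dist}(X)=C^1(X)+\max_{S\in\mathscr S_D}\ \min_{Y\in\Phi:\,|Y\setminus X|\le k}C^S(Y).\tag{2}$$

Both optima are at least

$$LB=\max_{S\in\mathscr S_D}\min_{Y\in\Phi}C^S(Y).\tag{3}$$

By [12, Theorems 5 and 6], $k$-DIST-RR MINIMUM SPANNING TREE is weakly NP-hard for $K=2$ and any constant $k$, and in the unbounded case it is not at all approximable unless P=NP. It is polynomially solvable for $K=1$ [11]. With $k=0$ it becomes the min-max spanning tree problem, which has an FPTAS in the bounded case [1]. To our knowledge, neither a constant approximation ratio nor an inapproximability bound was known for the bounded case with arbitrary $k$.

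Our main result is that $1+1/\mathrm e\approx1.368$ is the threshold for this case. Every larger ratio can be achieved for every fixed $K$, on every matroid (Theorem 6). Every smaller ratio is NP-hard to achieve for some fixed $K$ (Theorem 5). Moreover, in general graphs with $k$ in the input, the problem with $K=2$ is strongly NP-hard and has no PTAS unless P=NP (Theorem 4). We do not determine the best ratio for an individual $K\ge2$, and the degree of our polynomial running time grows quickly with $K$ and $1/\varepsilon$.

For RENT-RR $\mathscr P$, a $\gamma$-approximation algorithm for the min-max version of $\mathscr P$ gives the ratio $\min\{\gamma+1+\beta,\gamma/\alpha\}$ [12, Theorem 3]. For matroids in the bounded case, we replace the first term, which is at least $2+\beta$, with $1+(\alpha+\beta)/\mathrm e+\varepsilon$ (Theorem 3). As a bound valid for all fixed $K$, this is best possible in the limit $\alpha\to0$ unless P=NP (Theorem 2). Both algorithms follow from one result on matroid bases, which we prove first.

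## 2 Min-max matroid base problem

In this section we approximate an auxiliary problem that covers both RR models. We write $[K]=\{1,\dots,K\}$, $Z+x=Z\cup\{x\}$, $Z-x=Z\setminus\{x\}$ and $y^+=\max\{y,0\}$.

We are given a matroid of rank $r$ on a set $N$, a partition of $N$ into *classes* $N_1,\dots,N_p$, and integers $n_1,\dots,n_p$. Let $\mathscr B$ be the family of bases $B$ with $|B\cap N_u|=n_u$ for all $u\in[p]$, and assume that $\mathscr B\neq\emptyset$. For each $j\in[K]$ we are given:

- a function $a_j(Z)=b_j+\sum_{x\in Z}a_{jx}$ with nonnegative rational coefficients;
- a nonnegative, nonincreasing, supermodular function $g_j:2^N\to\mathbb Q$, computable in polynomial time.

We assume that, for some integer $\kappa\ge1$,

$$g_j(Z)-g_j(Z+x)\le\kappa\,a_{jx}\qquad\text{for all } j\in[K],\ Z\subseteq N,\ x\in N.\tag{4}$$

Put $C(B)=\max_j\{a_j(B)+g_j(B)\}$, $OPT=\min_{B\in\mathscr B}C(B)$ and $\Gamma=\max_jg_j(\emptyset)$. The *weight* of $x\in N$ is $w_x=\kappa\sum_ja_{jx}$, and $w(Z)=\sum_{x\in Z}w_x$. Inserting or deleting $x$ changes each $a_j$ and each $g_j$ by at most $w_x$.

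The algorithm performs small exchanges, guided by a potential that changes with time. Its time schedule follows the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [10]. Splitting a base into a constant number of layers, so that the potential can be evaluated exactly, is due to Buchbinder and Feldman [2]. The exponential weighting of the nonlinear term is due to Feldman [9]. A constant number of submodular objectives over a matroid was treated by randomized rounding in [6], and one objective with exact bounds on classes is studied in [5]. We need several objectives and exact class sizes together. The class sizes force us to delete several elements at once, and the main new step is part (iii) of Proposition 1, which bounds the resulting loss.

We use three known facts.

**(F1)** For any bases $B,B^*$ there is a bijection $\pi:B\to B^*$, equal to the identity on $B\cap B^*$, such that $B-x+\pi(x)$ is a base for each $x\in B$ (Brualdi; see [17, Corollary 39.12a]).

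**(F2)** A point of the base polytope whose coordinates sum to $n_u$ on every class $N_u$ is a convex combination of incidence vectors of members of $\mathscr B$. In polynomial time one can test whether $\mathscr B\ne\emptyset$ and minimize a linear function over $\mathscr B$ (matroid intersection; see [17, Chapter 41]).

**(F3)** Let $L$ be supermodular with $L(\emptyset)=0$. If a random set $R\subseteq Z$ contains each element of $Z$ with probability $\tau$, not necessarily independently, then $\mathbf E\,L(R)\le\tau L(Z)$ (cf. [8]). To see this, order $Z$ and bound the marginal value of each element of $R$ by its marginal value with respect to all its predecessors in $Z$.

An *$s$-sample* of a set contains each of its elements independently with probability $s$. In the next two propositions we assume that $r\ge1$ and that $w_x\le\delta$ for all $x\in N$. We also fix an integer $\ell\ge1$ and a number $\eta\in(0,1)$.

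**Proposition 1.** *Let $B,B^*\in\mathscr B$ and $0<\tau\le1/r$. There is a random pair of sets $A\subseteq B$, $A^*\subseteq B^*$ with the following properties.*

*(i) $|A|=|A^*|\le p$, the sets $B\setminus A$ and $A^*$ are disjoint, and $(B\setminus A)\cup A^*\in\mathscr B$.*

*(ii) Each element of $B$ lies in $A$ with probability $\tau$, and each element of $B^*$ lies in $A^*$ with probability $\tau$.*

*(iii) Let $L:2^B\to\mathbb R$ be nondecreasing and supermodular, with $L(\emptyset)=0$ and $L(Z+x)-L(Z)\le w_x$ for all $Z,x$. Then, for every partition $B^1,\dots,B^\ell$ of $B$ into possibly empty sets,*

$$\mathbf E\,L(A)\le\tau\Big(\sum_{i\in[\ell]}L(B^i)+(\ell+1)\eta\,w(B)+\frac{p^3\delta}{\eta}\Big).$$

*Proof.* Take $\pi$ from (F1). Regard each $x\in B$ as an arc from the class of $x$ to the class of $\pi(x)$. In the resulting directed multigraph on $[p]$, node $u$ has in-degree and out-degree $n_u$. So we can fix a partition of $B$ into simple directed cycles, where a loop counts as a cycle. A *pool* is the set of all arcs with a given tail and a given head. There are at most $p^2$ pools, and a simple cycle uses each of them at most once.

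Apply a uniformly random permutation to each pool, independently. This turns the fixed partition into a random partition $\mathscr Q$ of $B$ into simple cycles. The image of a fixed cycle consists of independent, uniformly distributed elements of its pools.

With each simple cycle $Q$ of length $d$ we associate a random pair $(A,A^*)$. If $d=1$, the pair is $(Q,\pi(Q))$. If $d\ge2$, then $Q$ has no loops, so $Q\subseteq B\setminus B^*$ and $\pi(Q)\subseteq B^*\setminus B$. The average of the incidence vectors of the bases $B-x+\pi(x)$, $x\in Q$, is

$$\chi^B+(\chi^{\pi(Q)}-\chi^Q)/d.$$

This point has the prescribed sum on every class, because $Q$ is a cycle. By (F2), it is the mean of a random member of $\mathscr B$. That member must have the form $(B\setminus A)\cup A^*$ with $A\subseteq Q$ and $A^*\subseteq\pi(Q)$. In both cases (i) holds, each element of $Q$ lies in $A$ with probability $1/d$, and each element of $\pi(Q)$ lies in $A^*$ with probability $1/d$.

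Now draw $\mathscr Q$, select one cycle $Q\in\mathscr Q$ with probability $\tau|Q|$, and draw its pair. With the remaining probability $1-\tau r$, take $A=A^*=\emptyset$. This gives (i) and (ii). Applying (F3) within each cycle, we obtain

$$\mathbf E\,L(A)\le\tau\,\mathbf E\sum_{Q\in\mathscr Q}L(Q).\tag{5}$$

Let $R$ be an $\eta$-sample of $B$, and put $y_x=\mathbf E[L(R+x)-L(R)]$ for $x\in B$. Consider a cycle of the fixed partition, with pools $P_1,\dots,P_d$ and random image $Q=\{x_1,\dots,x_d\}$. Supermodularity gives $L(Q)\le\sum_l(L(Q)-L(Q-x_l))$.

Condition on $x_l=x$. The other elements $x_m$ can be generated from $R$ as follows: choose $x_m$ uniformly from $R\cap P_m$ if this set is nonempty, and uniformly from $P_m$ otherwise. These choices are uniform by symmetry, and independent because the pools are disjoint. If $x\notin R$ and $R$ meets all the other pools, then $Q-x\subseteq R$, and so $L(Q)-L(Q-x)\le L(R+x)-L(R)$. In all other cases the left-hand side is at most $w_x\le\delta$ and the right-hand side is nonnegative. Hence

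$$\mathbf E[L(Q)-L(Q-x_l)\mid x_l=x]\le y_x+\eta w_x+\delta\sum_{m=1}^d(1-\eta)^{|P_m|}.$$

We sum this bound over all cycles and all positions $l$. Each element of $B$ occurs once in $\mathscr Q$, and a pool $P$ is used by $|P|$ cycles, each of length at most $p$. Since $|P|(1-\eta)^{|P|}\le1/\eta$, we get

$$\mathbf E\sum_{Q\in\mathscr Q}L(Q)\le\sum_{x\in B}y_x+\eta\,w(B)+p^3\delta/\eta.\tag{6}$$

Finally, for each $i\in[\ell]$, supermodularity and the bound on the marginal values yield

$$\sum_{x\in B^i}y_x\le\mathbf E[L(R\cup B^i)-L(R)]\le L(B^i)+\mathbf E\,w(R)=L(B^i)+\eta\,w(B).$$

Together with (5) and (6), this proves (iii). □

A *layered base* is a set $B\in\mathscr B$ with a partition into possibly empty *layers* $B^1,\dots,B^\ell$. A *neighbor* of $B$ is a layered base obtained by deleting at most $p$ elements and then inserting the same number of elements into one layer. A deleted element may be inserted again. For $J\subseteq[\ell]$ let $B^J=\bigcup_{i\in J}B^i$, and define

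$$G_j(s,B)=\mathbf E\,g_j(B^J),\quad\text{where $J$ is an $s$-sample of }[\ell].$$

For an integer $T\ge2$ and $t=0,\dots,T$, the *potential* of the $j$th objective is

$$\Psi_j(t,B)=\frac tT\,a_j(B)+\omega_t\,G_j(t/T,B),\qquad\omega_t=(1-1/T)^{T-t}.$$

In particular, $\Psi_j(T,B)=a_j(B)+g_j(B)$.

**Proposition 2.** *Let $r\le t<T$ and $\tau=1/(t+1)$. For every layered base $B$ and every $B^*\in\mathscr B$, there is a random neighbor $\tilde B$ of $B$ such that, for all $j\in[K]$,*

$$\mathbf E\,\Psi_j(t+1,\tilde B)\le\Psi_j(t,B)+C(B^*)/T+\tau\xi,\tag{7}$$

$$\mathbf{Var}\,\Psi_j(t+1,\tilde B)\le2p\delta\tau\,(w(B)+w(B^*)),\tag{8}$$

*where $\xi=(\ell+1)\eta\,w(B)+p^3\delta/\eta+w(B^*)/\sqrt\ell+w(B)/T$.*

*Proof.* Draw $(A,A^*)$ as in Proposition 1 and, independently, a uniform index $i^*\in[\ell]$. Form $\tilde B$ by deleting $A$ and inserting $A^*$ into layer $i^*$. We fix $j$ and omit it from the notation. Put $s=t/T$ and $s'=(t+1)/T$, so that $s'(1-\tau)=s$ and $s'\tau=1/T$. Properties (i) and (ii) give

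$$s'\,\mathbf E\,a(\tilde B)=s\,a(B)+a(B^*)/T.\tag{9}$$

Let $J$ be an independent $s'$-sample of $[\ell]$. Define the loss and the gain by

$$L_J(Z)=g(B^J\setminus Z)-g(B^J),\qquad H_J(Z)=g(B^J)-g(B^J\cup Z).$$

For every value of $J$, the function $L_J$ satisfies the assumptions of Proposition 1(iii), and $-H_J$ satisfies those of (F3). As $g$ is nonincreasing and supermodular, inserting $A^*$ into $B^J\setminus A$ decreases $g$ at least as much as inserting it into $B^J$. Therefore

$$g(\tilde B^J)\le g(B^J)+L_J(A)-\mathbf 1[i^*\in J]\,H_J(A^*).\tag{10}$$

We first bound the loss. Let $I$ be an independent $\tau$-sample of $[\ell]$. Then $J\setminus I$ is an $s$-sample, so the number $\Delta=G(s,B)-G(s',B)$ equals $\mathbf E\,L_J(B^I)$. The function $L_J$ is superadditive on disjoint sets, and $L_J(B^I)\le w(B^{I\cap J})$. Thus

$$\tau\,\mathbf E\sum_{i\in[\ell]}L_J(B^i)\le\Delta\le w(B)/T.$$

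By Proposition 1(iii),

$$\mathbf E\,L_J(A)\le\Delta+\tau\big((\ell+1)\eta\,w(B)+p^3\delta/\eta\big).\tag{11}$$

We next bound the gain. We have $0\le H_J(B^*)\le w(B^*)$ and $H_J(B^*)\ge g(B^J)-g(B^*)$. Moreover, $\mathbf E\,\big||J|/\ell-s'\big|\le1/\sqrt\ell$. Using (F3), we obtain

$$\mathbf E\big[\mathbf 1[i^*\in J]H_J(A^*)\big]\ge\tau\,\mathbf E\Big[\frac{|J|}{\ell}H_J(B^*)\Big]\ge\frac{G(s',B)-g(B^*)}{T}-\frac{\tau\,w(B^*)}{\sqrt\ell}.\tag{12}$$

Combine (10)–(12), substitute $G(s',B)=G(s,B)-\Delta$, and use $\Delta/T\le\tau w(B)/T$. The result is

$$\mathbf E\,G(s',\tilde B)\le(1-1/T)\,G(s,B)+g(B^*)/T+\tau\xi.$$

Multiplying by $\omega_{t+1}\le1$ and adding (9) proves (7).

The difference $a(\tilde B)-a(B)$ lies in $[-w(A),w(A^*)]$, and $G(s',\tilde B)-G(s',B)$ lies in $[-w(A^*),w(A)]$. Hence

$$|\Psi(t+1,\tilde B)-\Psi(t+1,B)|\le w(A)+w(A^*)\le2p\delta.$$

The variance in (8) is therefore at most $2p\delta\,\mathbf E[w(A)+w(A^*)]$, and (ii) completes the proof. □

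**Theorem 1.** *For fixed $K$, $p$, $\kappa$ and $\varepsilon>0$, a base $B\in\mathscr B$ with $C(B)\le(1+\varepsilon)OPT+\Gamma/\mathrm e$ can be found in deterministic polynomial time.*

*Proof.* Assume that $\varepsilon\le1$. Choose $\theta>0$ such that $1/\theta$ is an integer and $(1+\theta)(1+\theta(K+\kappa+1))\le1+\varepsilon$. Define the constants

$$W=\frac{3\kappa^2K}{\theta},\quad\ell=\Big(\frac{4W}{\theta^2}\Big)^2,\quad\eta=\frac{\theta^2}{4(\ell+1)W},\quad\delta=\frac{\theta^2\eta}{4p^3},\quad q=\frac{\kappa K}{\delta}.$$

The numbers $W$, $\ell$ and $q$ are integers. Let $B^*$ be an optimal base, so that $w(B^*)\le\kappa K\cdot OPT$. The algorithm makes two guesses. It tries all possibilities for them and returns the best base found, so it suffices to analyze the correct ones.

*Heavy elements.* If $r\le q$, we solve the problem by enumeration. Otherwise we guess the set $D$ of the $q$ heaviest elements of $B^*$. We contract $D$ and delete all other elements of weight greater than $\min_{x\in D}w_x$. We decrease each $n_u$ by $|D\cap N_u|$ and replace $a_j(Z)$, $g_j(Z)$ with $a_j(Z\cup D)$, $g_j(Z\cup D)$. A guess is discarded if $D$ cannot be extended to a member of $\mathscr B$ by the remaining elements, which is tested by (F2).

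The new instance is of the same kind, and its solutions extend by $D$ to original solutions of the same cost. The value $\Gamma$ does not increase. For the correct guess, $OPT$ is unchanged and each remaining weight is at most $w(B^*)/q\le\delta\cdot OPT$. From now on, all notation refers to the new instance.

*Scaling.* Compute $B_0\in\mathscr B$ of minimum weight. By (4), $g_j(\emptyset)\le g_j(B^*)+\kappa a_j(B^*)\le\kappa\cdot OPT$. Also,

$$a_j(B_0)\le b_j+w(B^*)/\kappa\le\sum_{i\in[K]}a_i(B^*)\le K\cdot OPT.$$

So $OPT\le C(B_0)\le(K+\kappa)OPT$. If $C(B_0)=0$, we are done. Otherwise we guess, among a constant number of values $C(B_0)(1+\theta)^{-i}$, a number $\Lambda$ with $OPT\le\Lambda\le(1+\theta)OPT$. After dividing all functions by $\Lambda$, we have

$$C(B^*)\le1,\qquad\Gamma\le\kappa,\qquad a_j(B_0)\le K,\qquad w(B^*)\le W,\qquad w_x\le\delta.$$

*Exchanges.* Put $t_0=r+4W/\theta$ and $T=t_0/\theta$. For $t_0\le t\le T$, define a target and a penalty by

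$$U_t=\omega_{t_0}\Gamma+\theta K+(1+\theta)\frac{t-t_0}{T},\qquad\Pi_t(B)=\sum_{j\in[K]}\big((\Psi_j(t,B)-U_t)^+\big)^2.$$

Since $\omega_{t_0}\le\mathrm e^{\theta-1}\le1/\mathrm e+\theta$ and $(t-t_0)/T\le1-\theta$, we have $U_t\le\Gamma/\mathrm e+1+\theta(K+\kappa)$.

Let $B_{t_0}$ be the base $B_0$ with all its elements in the first layer. For $t=t_0,\dots,T-1$, let $B_{t+1}$ be a neighbor of $B_t$ that minimizes $\Pi_{t+1}$. There are $O(r)$ steps, each with $O(|N|^{2p})$ candidates. Evaluating a candidate takes $K2^\ell$ values of the functions $g_j$ and arithmetic on rational numbers of polynomial length. The running time is thus polynomial.

We show by induction that

$$\Pi_t(B_t)\le\theta^2(t-t_0)/T.\tag{13}$$

For $t=t_0$ this follows from $\Psi_j(t_0,B_{t_0})\le\theta K+\omega_{t_0}\Gamma=U_{t_0}$. Whenever (13) holds, we have, for all $j$,

$$\Psi_j(t,B_t)\le U_t+\theta\le\Gamma/\mathrm e+1+\theta(K+\kappa+1)\le3\kappa.\tag{14}$$

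Suppose that (13) holds for some $t<T$. As $t/T\ge\theta$, (14) gives $a_j(B_t)\le3\kappa/\theta$, and so $w(B_t)\le W$. Apply Proposition 2 to $B_t$ and $B^*$. Each of the four terms of $\xi$ is at most $\theta^2/4$, and $\tau\le1/(\theta T)$. Put $Z_j=\Psi_j(t+1,\tilde B)-U_{t+1}$. Then (7) and (8) give

$$\mathbf E\,Z_j\le\Psi_j(t,B_t)-U_t,\qquad\sum_j\mathbf{Var}\,Z_j\le\frac{4Kp\delta W}{\theta T}\le\frac{\theta^2}{T},$$

where the last inequality uses $\ell\ge K$.

All real $y,z$ satisfy $(z^+)^2\le(y^+)^2+2y^+(z-y)+(z-y)^2$. Taking $z=Z_j$ and $y=\mathbf EZ_j$, we get $\mathbf E[(Z_j^+)^2]\le((\mathbf EZ_j)^+)^2+\mathbf{Var}\,Z_j$. Consequently,

$$\Pi_{t+1}(B_{t+1})\le\mathbf E\,\Pi_{t+1}(\tilde B)\le\Pi_t(B_t)+\theta^2/T,$$

which proves (13).

For $t=T$, inequality (14) bounds $C(B_T)$. In the original scale it reads $C(B_T)\le\Gamma/\mathrm e+(1+\theta(K+\kappa+1))\Lambda\le\Gamma/\mathrm e+(1+\varepsilon)OPT$. □

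## 3 Rent-RR spanning tree and matroid base problems

In this section we give lower and upper bounds for the rent model in the bounded case. We begin with a gap problem, which will also be used in Section 4.

A *test system* consists of a set $V$, an alphabet $\Sigma$, and families $\mathscr T_1,\dots,\mathscr T_K$ of $m\ge1$ *tests* each. A test $z$ has a *support* $V_z\subseteq V$ of size $h$ and a set of pairs $(v,a)\in V_z\times\Sigma$ that *hit* it. For a *labeling* $\lambda:V\to\Sigma$, let $n_z(\lambda)$ be the number of pairs $(v,\lambda(v))$ that hit $z$. We say that $\lambda$ *misses* $z$ if $n_z(\lambda)=0$. We require that the supports within each family be pairwise disjoint and that

$$\sum_zn_z(\lambda)=Km\quad\text{for every labeling }\lambda.\tag{15}$$

The next proposition is Feige's construction for maximum coverage [7], with the tests arranged into a constant number of families.

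**Proposition 3.** *For every $\rho\in(0,1/\mathrm e)$ there are constants $h,K\ge2$ for which it is NP-hard to distinguish between the following test systems:*

*(yes) some labeling $\lambda$ has $n_z(\lambda)=1$ for all tests $z$;*

*(no) every labeling misses at least $\rho Km$ tests.*

*Proof.* We use the following form of the hardness of LABEL COVER, obtained by applying parallel repetition [16] to the regular formulas of [7]. For every $\sigma>0$ there are a constant $d\ge1/\sigma$ and a fixed alphabet $\Sigma$ for which the following problem is NP-hard. The input is a simple bipartite graph with sides $V,U$, in which all degrees are at most $d$ and all degrees in $U$ equal $d$, together with a map $\pi_{vu}:\Sigma\to\Sigma$ for each edge. A labeling $\lambda$ of $V\cup U$ satisfies the edge $vu$ if $\pi_{vu}(\lambda(v))=\lambda(u)$. One must distinguish the case where all edges can be satisfied from the case where at most a $\sigma$ fraction can.

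Choose $h\ge2$ and $\sigma\le1/h$ with $(1-\binom h2\sigma)(1-1/h)^h\ge\rho$. Create a test for every tuple $(u,v_1,\dots,v_h,\varphi)$, where $u\in U$, the nodes $v_i$ are distinct neighbors of $u$, and $\varphi:\Sigma\to[h]$. Its support is $\{v_1,\dots,v_h\}$, and $(v_i,a)$ hits it if $\varphi(\pi_{v_iu}(a))=i$. Averaging over $\varphi$ shows that every labeling hits a test once on average. A labeling that satisfies all edges hits each test exactly once, at $i=\varphi(\lambda(u))$.

Suppose that at most a $\sigma$ fraction of the edges can be satisfied, and fix $\lambda:V\to\Sigma$. Let $f_{ub}$ be the fraction of the neighbors $v$ of $u$ with $\pi_{vu}(\lambda(v))=b$. The average of $\max_bf_{ub}$ over $u\in U$ is at most $\sigma$. Two independent random neighbors of $u$ give the same value with probability $\sum_bf_{ub}^2\le\max_bf_{ub}$, and conditioning them to be distinct cannot increase this probability. So, for a random test, the $h$ values $\pi_{v_iu}(\lambda(v_i))$ are pairwise distinct with probability at least $1-\binom h2\sigma$. Given this event, the test is missed with probability $(1-1/h)^h$. Hence $\lambda$ misses at least a $\rho$ fraction of the tests.

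The support of each test meets the supports of a bounded number of other tests. Greedy coloring therefore splits the tests into a constant number $K\ge2$ of families with disjoint supports. To make the families equal in size, take $K$ disjoint copies of the system and shift the colors cyclically by $i$ in the $i$th copy. All the properties above are preserved. □

With a test system we associate a graph $G$ on the nodes of $V$ and a new *root*. For each $(v,a)\in V\times\Sigma$ there is a *label edge* between $v$ and the root. It is *$j$-good* if $(v,a)$ hits a test of $\mathscr T_j$. In addition, there are pairwise disjoint sets $F_1,\dots,F_K$ of *link edges*. The set $F_j$ consists of a path through each support of $\mathscr T_j$, and of an edge from the root to each node outside these supports. Thus $F_j$ is a forest with $|V|-m$ edges. The graph has three immediate properties.

**(G1)** The spanning trees without link edges are exactly the sets $X_\lambda=\{(v,\lambda(v)):v\in V\}$, where $\lambda$ is a labeling.

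**(G2)** If $\lambda$ hits each test exactly once, then $F_j$ and the $m$ $j$-good edges of $X_\lambda$ form a spanning tree $Y_j$.

**(G3)** If all link edges of a spanning tree belong to $F_j$, then the tree has a label edge incident to each support of $\mathscr T_j$.

Forcing a covering condition by zero-cost edges in this way is a device known from two-stage spanning tree problems (see, e.g., [13]).

**Theorem 2.** *For every $\rho\in(0,1/\mathrm e)$ there are constants $h,K$ such that the following holds for all fixed $\alpha,\beta$. RENT-RR MINIMUM SPANNING TREE with $K$ scenarios is strongly NP-hard and, unless P=NP, is not approximable within any factor smaller than*

$$1+\frac{\rho(\alpha+\beta)}{\mu},\qquad\text{where }\ \mu=1+\frac{\alpha(h-1)(1+\beta)}{1-\alpha}.$$

*Proof.* Take a test system from Proposition 3 and its graph $G$. Put $\nu=(1+\beta)/(1-\alpha)$ and $M=m(\mu+\alpha+\beta)/\min\{\alpha,1-\alpha\}$. Under $S_j$, the edges of $F_j$ cost $0$ and the other link edges cost $M$. A label edge incident to a support of $\mathscr T_j$ costs $1$ if it is $j$-good, and $\nu$ otherwise. The remaining label edges cost $0$.

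In the yes case, the trees from (G2) give

$$C_{Rent}(X_\lambda)\le\alpha m(1+(h-1)\nu)+(1-\alpha)m=m\mu.$$

In the no case, consider any spanning tree $X$. If it has a link edge, then $C_{Rent}(X)\ge\alpha M\ge m(\mu+\alpha+\beta)$, because $K\ge2$. Otherwise $X=X_\lambda$ by (G1). By (15), the average of $\alpha C^{S_j}(X)$ over $j$ is then $\alpha m(1+(h-1)\nu)$.

Let $m_j$ be the number of tests of $\mathscr T_j$ missed by $\lambda$. We claim that

$$C_I^{S_j}(X)\ge(1-\alpha)m+(\alpha+\beta)m_j.$$

If the implemented tree has an edge of cost $M$, it pays at least $(1-\alpha)M\ge(1+\beta)m$, which suffices. Otherwise (G3) gives a label edge at each support, and each such edge contributes at least $1-\alpha$. At the support of a missed test it contributes at least $1+\beta$: either it is outside $X$, or it is in $X$ and has cost $\nu$. This proves the claim.

Averaging over $j$ now gives $C_{Rent}(X)\ge m(\mu+\rho(\alpha+\beta))$. After multiplication by a constant, all costs are polynomially bounded integers, so the hardness is strong. □

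We turn to the upper bound. The following standard consequence of the greedy algorithm connects both RR models with Section 2.

**Proposition 4.** *Let $\Phi$ be the family of bases of a matroid on $E$, and let $0\le c'_e\le c_e$ for $e\in E$. The function*

$$f(Z)=\min_{Y\in\Phi}\Big\{\sum_{e\in Y\cap Z}c'_e+\sum_{e\in Y\setminus Z}c_e\Big\},\qquad Z\subseteq E,$$

*is nonincreasing, supermodular and computable in polynomial time. Moreover, $f(Z)-f(Z+e)\le c_e-c'_e$.*

*Proof.* Only supermodularity needs an argument. Let $\operatorname{rk}$ be the rank function. Counting the elements of cost greater than $y$ in a greedy base, we get

$$f(Z)=\int_0^\infty\Big(\operatorname{rk}(E)-\operatorname{rk}\big(\{e\in E:c_e\le y\}\cup\{e\in Z:c'_e\le y\}\big)\Big)\,dy.$$

For each $y$, the integrand is supermodular in $Z$. □

**Theorem 3.** *For fixed $K$, $\alpha$, $\beta$ and $\varepsilon>0$, RENT-RR MINIMUM MATROID BASE is approximable within $1+(\alpha+\beta)/\mathrm e+\varepsilon$ in deterministic polynomial time.*

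*Proof.* We apply Theorem 1 with $N=E$ and one class, so that $\mathscr B=\Phi$. Extend the formula defining $C_I^S$ to all subsets of $E$, and put

$$b_j=(1-\alpha)\min_{Y\in\Phi}C^{S_j}(Y),\qquad a_j(Z)=b_j+\alpha C^{S_j}(Z),\qquad g_j(Z)=C_I^{S_j}(Z)-b_j\ge0.$$

By Proposition 4, the assumptions of Section 2 hold with $\kappa=\lceil(\alpha+\beta)/\alpha\rceil$. We have $C(X)=C_{Rent}(X)$ for $X\in\Phi$, and $\Gamma=(\alpha+\beta)LB\le(\alpha+\beta)OPT_{Rent}$ by (3). □

The constants $h,K$ in Theorem 2 do not depend on $\alpha$, so $\mu\to1$ as $\alpha\to0$. Hence, for each $\beta$, the bounds of Theorems 2 and 3 are arbitrarily close when $K$ is a sufficiently large constant and $\alpha$ is sufficiently small.

## 4 $k$-Dist-RR spanning tree and matroid base problems

In this section we determine the approximation threshold of the bounded case of (2). Throughout, $k$ is a part of the input. We start with two scenarios.

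**Theorem 4.** *For $K=2$, $k$-DIST-RR MINIMUM SPANNING TREE is strongly NP-hard. Moreover, there is a constant $\varepsilon_0>0$ such that it is not approximable within $1+\varepsilon_0$ unless P=NP.*

*Proof.* An instance of 3-DIMENSIONAL MATCHING consists of disjoint sets $W_0,W_1,W_2$ of $m$ points each, and of $n$ triples from $W_0\times W_1\times W_2$. By [15], there is a constant $\zeta\in(0,1)$ for which it is NP-hard to distinguish instances with $m$ disjoint triples from instances in which every set of disjoint triples has size less than $(1-\zeta)m$. We may assume that each point lies in some triple.

Create a root and one node for each triple, and join each triple to the root by a *star edge*. For $i=0,1,2$ and each point of $W_i$, add a path of new edges through the triples containing that point. Let $F_i$ be the union of the paths for $W_i$. It is a forest with $n-m$ edges. The $i$th cost vector equals $0$ on $F_i$, $1$ on the star edges, and $3m$ elsewhere. The vector with $i=0$ gives the first stage costs, and the other two are $S_1$ and $S_2$. We set $k=n-m$.

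If $Z$ is the set of star edges of $m$ disjoint triples, then $F_i\cup Z$ is a spanning tree for each $i$. The tree $X=F_0\cup Z$ can be recovered to $F_j\cup Z$ under $S_j$. So $OPT_{Dist}\le2m$.

Conversely, suppose that $C_{Dist}(X)\le(2+\zeta/2)m$, and let $Y_1,Y_2$ be optimal recoveries of $X$. Let $Z_0,Z_1,Z_2$ be the sets of triples whose star edges lie in $X,Y_1,Y_2$, respectively. No edge of cost $3m$ is used, so all other edges of the $i$th tree belong to $F_i$. By connectivity, $Z_i$ covers $W_i$. Thus $|Z_i|=m+y_i$ with $y_i\ge0$, and $y_0+\max\{y_1,y_2\}\le\zeta m/2$.

The trees $X$ and $Y_j$ share at least $n-k=m$ edges, all of which are star edges. Hence $|Z_0\setminus Z_j|\le y_0$, and so $|Z_0\cap Z_1\cap Z_2|\ge m-y_0$. Delete $y_i$ triples from each $Z_i$ so that it covers every point of $W_i$ exactly once. The triples that remain in all three sets are pairwise disjoint, and their number is at least $m-2y_0-y_1-y_2\ge(1-\zeta)m$.

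This proves the theorem with $\varepsilon_0=\zeta/4$. The hardness is strong because all costs belong to $\{0,1,3m\}$. □

**Theorem 5.** *For every $\varepsilon\in(0,1/\mathrm e)$ there is a constant $K$ such that $k$-DIST-RR MINIMUM SPANNING TREE with $K$ scenarios is not approximable within $1+1/\mathrm e-\varepsilon$ unless P=NP.*

*Proof.* Choose $\rho\in(1/\mathrm e-\varepsilon,1/\mathrm e)$. Take a test system from Proposition 3 and its graph $G$. In the first stage, label edges cost $0$ and link edges cost $2m$. Under $S_j$, the edges of $F_j$ cost $0$, the $j$-good edges cost $1$, and all other edges cost $2m$. We set $k=|V|-m$.

In the yes case, the trees from (G2) satisfy $|Y_j\setminus X_\lambda|=|F_j|=k$. Hence $C_{Dist}(X_\lambda)\le m$.

In the no case, we show that every spanning tree $X$ has $C_{Dist}(X)\ge(1+\rho)m$. We may assume that $C_{Dist}(X)<2m$. Then $X=X_\lambda$ by (G1), and $\lambda$ misses at least $\rho m$ tests of some family $\mathscr T_j$. An optimal recovery $Y$ under $S_j$ uses only edges of $F_j$ and $j$-good edges. It shares at least $|V|-k=m$ edges with $X$, and each of them costs $1$.

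By (G3), $Y$ also has a $j$-good edge at the support of each missed test of $\mathscr T_j$. The supports are disjoint, so these edges are distinct and each of them hits the corresponding missed test. In particular, none of them belongs to $X$. Therefore $C^{S_j}(Y)\ge m+\rho m$. □

We now give the matching algorithm. It records, for each element of the first stage solution, the scenarios in which that element is to be kept. The recovery constraints then depend only on the number of elements of each type. These numbers can be enumerated, as is done for overlapping groups in [4].

**Theorem 6.** *For fixed $K$ and $\varepsilon>0$, there is a deterministic polynomial time algorithm for $k$-DIST-RR MINIMUM MATROID BASE that returns $X\in\Phi$ with*

$$C_{Dist}(X)\le(1+\varepsilon)\,OPT_{Dist}+LB/\mathrm e\le(1+1/\mathrm e+\varepsilon)\,OPT_{Dist}.$$

*Proof.* Let $r$ be the rank of the matroid. Replace each $e\in E$ with $2^K$ parallel copies $(e,I)$, where $I\subseteq[K]$, and let $N$ be the set of all copies. A subset of $N$ is a base if its first coordinates are distinct and form a member of $\Phi$. The classes are $N_I=E\times\{I\}$, so $p=2^K$.

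For $Z\subseteq N$, let $Z_{(j)}$ be the set of all $e\in E$ such that $(e,I)\in Z$ for some $I$ containing $j$. Define

$$a_j(Z)=\sum_{(e,I)\in Z}\big(c^1_e+\mathbf 1[j\in I]\,c_e^{S_j}\big),\qquad g_j(Z)=\min_{Y\in\Phi}C^{S_j}(Y\setminus Z_{(j)}).$$

Then $g_j(Z)=f(Z_{(j)})$, where $f$ is the function of Proposition 4 for $c'=0$ and $c=c^{S_j}$. We have $(Z\cup Z')_{(j)}=Z_{(j)}\cup Z'_{(j)}$ and $(Z\cap Z')_{(j)}\subseteq Z_{(j)}\cap Z'_{(j)}$. Since $f$ is nonincreasing and supermodular, so is $g_j$. Condition (4) holds with $\kappa=1$, and $\Gamma=LB$.

Let $B\subseteq N$ be a base, and let $X\in\Phi$ be the set of its first coordinates. The set $B_{(j)}\subseteq X$ is independent, so for any $Y\in\Phi$ it extends to a base contained in $B_{(j)}\cup Y$. It follows that

$$a_j(B)+g_j(B)=C^1(X)+\min\{C^{S_j}(Y):Y\in\Phi,\ B_{(j)}\subseteq Y\}.\tag{16}$$

Call a vector $(n_I)_{I\subseteq[K]}$ of nonnegative integers *admissible* if $\sum_In_I=r$ and $\sum_{I\ni j}n_I\ge r-k$ for every $j\in[K]$. If the class sizes of $B$ are admissible, then $|B_{(j)}|\ge r-k$. Every $Y$ in (16) then satisfies $|Y\setminus X|\le k$, and so $C_{Dist}(X)\le C(B)$.

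Conversely, let $X^*$ be an optimal solution of (2), with optimal recoveries $Y_1^*,\dots,Y_K^*$. The base

$$B^*=\big\{(e,\{j:e\in Y_j^*\}):e\in X^*\big\}$$

has $B^*_{(j)}=X^*\cap Y_j^*$. Its class sizes are therefore admissible, and (16) gives $C(B^*)\le OPT_{Dist}$.

There are at most $(r+1)^{2^K}$ admissible vectors. We apply Theorem 1 to each of them for which $\mathscr B\ne\emptyset$, select the base with the smallest value of $C$, and return the set $X$ of its first coordinates. The run for the class sizes of $B^*$ shows that $C_{Dist}(X)\le(1+\varepsilon)OPT_{Dist}+LB/\mathrm e$. The second inequality of the theorem follows from (3). □

## References

1. Aissi, H., Bazgan, C., Vanderpooten, D.: Approximation complexity of min-max (regret) versions of shortest path, spanning tree, and knapsack. In: ESA 2005, *Lecture Notes in Computer Science*, vol. 3669. Springer (2005)
2. Buchbinder, N., Feldman, M.: Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583 (2024)
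3. Büsing, C.: Recoverable robust shortest path problems. Networks **59**, 181–189 (2012)
4. Celis, L.E., Huang, L., Vishnoi, N.K.: Multiwinner voting with fairness constraints. arXiv:1710.10057 (2017)
5. Chekuri, C., Rohwedder, L., Singer, N., Vondrák, J., Zenklusen, R.: Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696 (2026)
6. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: FOCS 2010, pp. 575–584. IEEE (2010)
7. Feige, U.: A threshold of ln n for approximating set cover. Journal of the ACM **45**, 634–652 (1998)
8. Feige, U., Mirrokni, V.S., Vondrák, J.: Maximizing non-monotone submodular functions. SIAM Journal on Computing **40**, 1133–1153 (2011)
9. Feldman, M.: Guess free maximization of submodular and linear sums. Algorithmica **83**, 853–878 (2021)
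10. Ganz Rozenman, A., Kulik, A., Schwartz, R., Singh, M.: A Poisson process for submodular maximization. arXiv:2605.03071 (2026)
11. Hradovich, M., Kasperski, A., Zieliński, P.: Recoverable robust spanning tree problem under interval uncertainty representations. Journal of Combinatorial Optimization **34**, 554–573 (2017)
12. Kasperski, A., Kurpisz, A., Zieliński, P.: Recoverable robust combinatorial optimization problems. In: Operations Research Proceedings 2012, pp. 147–153. Springer (2014)
13. Kasperski, A., Zieliński, P.: On the approximability of robust spanning tree problems. Theoretical Computer Science **412**, 365–374 (2011)
14. Lee, J., Sviridenko, M., Vondrák, J.: Submodular maximization over multiple matroids via generalized exchange properties. Mathematics of Operations Research **35**, 795–806 (2010)
15. Petrank, E.: The hardness of approximation: gap location. Computational Complexity **4**, 133–157 (1994)
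16. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing **27**, 763–803 (1998)
17. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
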